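\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}

\title{Feature Confinement in Conic Classification Heads\\ from the Law of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerek showed that the sign of an asymptotic margin decides whether the softmax
cross-entropy of a conic head is coercive in the feature and whether its infimum is zero.
How much geometry does this theorem need? We derive all of it, with the original constants,
from one instance of the law of cosines. The identity writes a constant as a sum of two
nonnegative terms. Keeping the first term gives every bound on the loss, and keeping the
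second gives the distance beyond which the loss decreases along a ray of positive margin.
The same argument lowers this distance. Separately, we extend the monotonicity statement to
arbitrary norms, with a threshold whose order and constant are best possible for unsmoothed
scores.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A feature that leaves the origin along a ray is, after travelling a length $t$, at distance
$t+r(t)$ from a given class centre. What must be known about the excess $r$ to describe the
loss of a classifier built on such distances? If the excess vanished for every class, the
logits would be affine in $t$, and their slopes would settle the matter. In general one
needs to know that $r$ is bounded and that $r'$ is small for large $t$. We obtain both
facts from one equation.

Classifiers that add a linear form to a distance go back to the polyhedral conic functions
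of Gasimov and \"Ozt\"urk \cite{gasimov2006}, which Cevikalp \emph{et al.} later used as
the head of a deep network \cite{cevikalp2021}. Gerek \cite{gerek2026margins} studied a
smoothed Euclidean version, in which class $k$ has the score
\begin{equation}
h_k(z)=\langle w_k,z-a_k\rangle+\alpha_k\|z-a_k\|_\varepsilon-\rho_k,
\qquad \|v\|_\varepsilon=\bigl(\|v\|^2+\varepsilon^2\bigr)^{1/2},
\label{eq:head}
\end{equation}
with $w_k,a_k\in\R^d$, $\alpha_k\ge0$, $\rho_k\in\R$ and $\varepsilon>0$. The main theorem
of that paper \cite[Theorem~4.1]{gerek2026margins} describes the loss of each class, as a
function of the feature $z$, through a single number, its asymptotic margin.

\subsection{Main results}
\label{sec:results}

We give a shorter proof of Gerek's theorem, which appears here as
Theorem~\ref{thm:confine} with the same hypotheses, conclusions and constants. Its only
geometric input is Lemma~\ref{lem:cos}. For a unit vector $u$, the smoothed distance
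$\nu(t)=\|tu-a\|_\varepsilon$ and its excess $r=\nu-t$ satisfy
\[
r^2+2t\nu\,|r'|=\|a\|_\varepsilon^2 .
\]
Neither term can exceed the right-hand side, and these are the two estimates that the
theorem requires. The proof is complete at the end of Theorem~\ref{thm:confine} and uses no
result from the literature.

The remaining statements are additions. Corollary~\ref{cor:sharper} records two sharper
conclusions that the proof already contains. Proposition~\ref{prop:norms} treats
monotonicity for arbitrary norms, the part of the theorem that the extension in
\cite[Remark~4.3]{gerek2026margins} leaves out.

\subsection{Related work and notation}
\label{sec:related}

The argument draws on three sources. The closest is \cite{gerek2026margins}, which contains
the only earlier proof known to us. From it we take the statement, the splitting of a score
into a linear part and a bounded remainder, and the idea of comparing the true class with
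one competitor at a time. The second source is classical geometry. The excess $r$ is the
bounded monotone quantity whose limit defines a Busemann function \cite{busemann1955}, and
our arrangement of the law of cosines is the one behind the Dunkl--Williams inequality in
inner product spaces \cite{dunkl1964}. Only its application to the loss is new. The third
source is the standard comparison of a sum of exponentials with its largest term. Together
with the monotonicity of chord slopes of a convex function \cite{rockafellar1970}, it is
used in \cite{gerek2026loss} to describe the loss over the weights of an affine layer.

We write $\|\cdot\|$ for the Euclidean norm. There are $K\ge2$ classes with logits $-h_k$,
so the loss of the label $y$ is
\begin{equation}
\ell_y(z)=\log\Bigl(1+\sum_{j\ne y}e^{\,h_y(z)-h_j(z)}\Bigr).
\label{eq:ce}
\end{equation}
Section~\ref{sec:setting} fixes the constants, Section~\ref{sec:head} proves the identity,
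and Section~\ref{sec:confine} deduces the theorem. Section~\ref{sec:examples} tests the
thresholds on two examples, and Section~\ref{sec:discussion} concludes.

\section{Setting and relation to the existing proof}
\label{sec:setting}

We keep the definitions of \cite{gerek2026margins}. For a unit vector $u$, the growth rate
of a score, the directional margin and the asymptotic margin are
\begin{equation}
c_k(u)=\langle w_k,u\rangle+\alpha_k,\qquad
m_y(u)=\min_{j\ne y}\bigl(c_j(u)-c_y(u)\bigr),\qquad
M_y=\max_{\|u\|=1}m_y(u).
\label{eq:margin}
\end{equation}
The error constants are
\begin{equation}
B_k=\|w_k\|\|a_k\|+\alpha_k(\|a_k\|+\varepsilon),\qquad
E_y=\max_{j\ne y}\bigl(B_j+B_y+|\rho_j-\rho_y|\bigr),
\label{eq:BE}
\end{equation}
and a direction with $m_y(u)>0$ has the threshold
\begin{equation}
t_0(u)=\max_{j\ne y}\Bigl[\|a_j\|+
\Bigl(\frac{\alpha_j\|a_j\|_\varepsilon^2}{2m_y(u)}\Bigr)^{1/2}\Bigr].
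\label{eq:t0}
\end{equation}

The existing proof has three independent parts. An expansion lemma bounds the score
differences and is applied to each sign of $M_y$ in turn. A second estimate, the longest
step, produces $t_0(u)$. It differentiates the loss, sets aside the case $\alpha_j=0$,
resolves $tu-a_j$ along and across the ray, rationalizes a difference involving a square
root, and bounds the resulting fraction. A subsequence argument then shows that features of
vanishing loss diverge. Below, one identity supplies both geometric estimates, and one
two-sided bound covers the three signs as well as the divergence.

\section{Geometry of the head along a ray}
\label{sec:head}

The smoothed distance $\|tu-a\|_\varepsilon$ is a side of the triangle in $\R^{d+1}$ with
vertices $0$, $(tu,0)$ and $(a,\varepsilon)$, and its derivative is the cosine of the angle
at the moving vertex. The next lemma is the law of cosines at that vertex.

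\begin{lemma}[Law of cosines along a ray]\label{lem:cos}
Let $a,u\in\R^d$ with $\|u\|=1$, and put $\nu(t)=\|tu-a\|_\varepsilon$ and $r(t)=\nu(t)-t$
for $t\ge0$. Then $r'\le0$ and
\begin{equation}
r^2+2t\nu\,|r'|=\|a\|_\varepsilon^2 .
\label{eq:cos}
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\nu^2=t^2-2t\langle a,u\rangle+\|a\|_\varepsilon^2$ gives
$\nu\nu'=t-\langle a,u\rangle=\langle tu-a,u\rangle\le\nu$. Hence $r'=\nu'-1\le0$, and the
left-hand side of \eqref{eq:cos} is
\[
(\nu-t)^2+2t\nu(1-\nu')=\nu^2+t^2-2t\bigl(t-\langle a,u\rangle\bigr)
=\|a\|_\varepsilon^2 .\qedhere
\]
\end{proof}

\section{Softmax cross-entropy and confinement}
\label{sec:confine}

We now apply the lemma to every class centre and use each term of \eqref{eq:cos} once.

\begin{theorem}[Gerek's confinement theorem]\label{thm:confine}
For the head \eqref{eq:head} and any label $y$, the loss \eqref{eq:ce} has the following
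properties.
\begin{enumerate}
\item[(a)] For $M_y\le0$, it is at least $\log(1+e^{-E_y})$ on all of $\R^d$. For $M_y=0$,
there is also a ray on which it is bounded.
\item[(b)] For $M_y<0$, it satisfies $\ell_y(z)\ge|M_y|\,\|z\|-E_y$ on $\R^d$. Hence it is
coercive and has a minimizer, and $\ell_y(z)\le\ell_y(z_0)$ implies
$\|z\|\le(E_y+\ell_y(z_0))/|M_y|$.
\item[(c)] For $M_y>0$ and any unit vector $u$ with $m_y(u)>0$, it satisfies
\[
\ell_y(tu)\le(K-1)\,e^{E_y-t\,m_y(u)}\qquad(t\ge0),
\]
and $\ell_y(tu)$ decreases strictly in $t$ on $[t_0(u),\infty)$. Its infimum is zero, no
feature attains this value, and $\ell_y(z_n)\to0$ implies $\|z_n\|\to\infty$.
\end{enumerate}
Coercivity of $\ell_y$ is thus equivalent to $M_y<0$, and $\inf\ell_y=0$ is equivalent to
$M_y>0$.
\end{theorem}

\begin{proof}
Write a feature as $z=tu$ with $t=\|z\|$ and $\|u\|=1$, and let $\nu_k,r_k$ be the
functions of Lemma~\ref{lem:cos} for $a=a_k$. Then
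\begin{equation}
h_k(tu)=t\,c_k(u)+\bigl[\alpha_kr_k(t)-\langle w_k,a_k\rangle\bigr]-\rho_k .
\label{eq:ray}
\end{equation}

\emph{The first term} of \eqref{eq:cos} gives
$|r_k|\le\|a_k\|_\varepsilon\le\|a_k\|+\varepsilon$, so the bracket is at most $B_k$ in
absolute value. The largest of the $K-1$ exponents in \eqref{eq:ce} is therefore within
$E_y$ of $-t\,m_y(u)$. Since $m_y(u)\le M_y$,
\begin{equation}
\log\bigl(1+e^{-E_y-tM_y}\bigr)\;\le\;\ell_y(tu)\;\le\;
\log\bigl(1+(K-1)\,e^{E_y-t\,m_y(u)}\bigr).
\label{eq:band}
\end{equation}
The lower bound gives the floor in (a) and, by $\log(1+e^x)\ge x$ and the continuity of
$\ell_y$, all of (b). It also keeps the loss away from zero for bounded $t$, which gives
the last two claims of (c). The upper bound gives the inequality in (c), by
$\log(1+x)\le x$. For $u$ with $m_y(u)=M_y$, it is bounded in $t$ if $M_y=0$ and tends to
zero if $M_y>0$. This proves everything except the monotonicity, including the two
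equivalences.

\emph{The second term} of \eqref{eq:cos} gives $|r_j'|\le\|a_j\|_\varepsilon^2/(2t\nu_j)$.
Let $m_y(u)>0$, $j\ne y$ and $t>t_0(u)$. Both $t$ and $\nu_j$ are at least $t-\|a_j\|$, so
both exceed the square root in \eqref{eq:t0}. By \eqref{eq:ray} and $r_y'\le0$,
\begin{equation}
\frac{d}{dt}(h_y-h_j)(tu)\;\le\;-m_y(u)+\frac{\alpha_j\|a_j\|_\varepsilon^2}{2t\nu_j}\;<\;0 .
\label{eq:slope}
\end{equation}
Every exponent in \eqref{eq:ce}, and with them the loss, thus decreases strictly on
$[t_0(u),\infty)$.
\end{proof}

The inequalities \eqref{eq:band} and \eqref{eq:slope} say slightly more than the theorem.

\begin{corollary}[Two refinements]\label{cor:sharper}
Let $M_y>0$.
\begin{enumerate}
\item[(a)] A feature with $\ell_y(z)\le\delta$ has
$\|z\|\ge\bigl(-\log(e^\delta-1)-E_y\bigr)/M_y$.
\item[(b)] In Theorem~\ref{thm:confine}, the threshold $t_0(u)$ may be replaced by
\[
t_1(u)=\max_{j\ne y}\Bigl[\frac{\|a_j\|}{2}+\Bigl(\frac{\|a_j\|^2}{4}
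+\frac{\alpha_j\|a_j\|_\varepsilon^2}{2m_y(u)}\Bigr)^{1/2}\Bigr]\le t_0(u).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), solve the lower bound in \eqref{eq:band} for $t$. For (b), $t>t_1(u)$ gives
$t\nu_j\ge t(t-\|a_j\|)>\alpha_j\|a_j\|_\varepsilon^2/(2m_y(u))$, which is all that
\eqref{eq:slope} needs. Subadditivity of the square root gives $t_1(u)\le t_0(u)$.
\end{proof}

A general norm has no law of cosines. Convexity takes its place, at the price of a
threshold of order $1/m_y(u)$.

\begin{proposition}[Other norms]\label{prop:norms}
Let $N_1,\dots,N_K$ be norms on $\R^d$, let $\varepsilon\ge0$, and let
$h_k(z)=\langle w_k,z-a_k\rangle+(N_k(z-a_k)^2+\varepsilon^2)^{1/2}-\rho_k$. Then all of
Theorem~\ref{thm:confine} holds with $c_k(u)=\langle w_k,u\rangle+N_k(u)$,
\[
B_k=\|w_k\|\|a_k\|+N_k(a_k)+\varepsilon
\qquad\text{and}\qquad
t_0(u)=\max_{j\ne y}\frac{2N_j(a_j)+\varepsilon}{m_y(u)} .
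\]
\end{proposition}

\begin{proof}
Equation \eqref{eq:ray} holds with $\alpha_kr_k(t)$ replaced by the convex function
\[
q_k(t)=\bigl(N_k(tu-a_k)^2+\varepsilon^2\bigr)^{1/2}-tN_k(u).
\]
By the triangle inequality, $-N_k(a_k)\le q_k\le N_k(a_k)+\varepsilon$ on $[0,\infty)$.
This yields \eqref{eq:band} and its consequences as before. Being convex and bounded on a
half-line, $q_y$ is nonincreasing. For $j\ne y$ and $t>s\ge t_0(u)$, convexity also gives
\[
\frac{q_j(t)-q_j(s)}{t-s}\ge\frac{q_j(t)-q_j(0)}{t}
\ge-\frac{2N_j(a_j)+\varepsilon}{t}>-m_y(u).
\]
Hence every exponent $h_y-h_j$ in \eqref{eq:ce} is strictly smaller at $tu$ than at $su$.
\end{proof}

\section{Illustrations}
\label{sec:examples}

Two heads with $K=2$ and $y=1$ show how close the thresholds come to the point at which the
loss actually turns. With two classes, the loss is an increasing function of $h_1-h_2$.

\subsection{A Euclidean head}

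Fix a unit vector $u$ and $0<m<1$, and take $h_1(z)=(1-m)\langle u,z\rangle$ and
$h_2(z)=\|z\|_\varepsilon$. Then $m_1(u)=m$ and $t_0(u)=t_1(u)=\varepsilon/\sqrt{2m}$. The
difference $(h_1-h_2)(tu)=(1-m)t-(t^2+\varepsilon^2)^{1/2}$ increases up to
\[
t=\frac{\varepsilon(1-m)}{\sqrt{m(2-m)}}=\frac{1-m}{\sqrt{1-m/2}}\;t_0(u).
\]
Letting $m\to0$ shows that neither threshold can be multiplied by a universal constant
smaller than one.

\subsection{A polyhedral head}

Let $d=2$, $\varepsilon=0$ and $0<\lambda<2$, and take $h_1(z)=\|z\|_1-\lambda z_2$ and
$h_2(z)=\|z-(0,1)\|_1$. For $u=(\sqrt{1-\theta^2},\theta)$ with $0<\theta<1$, we have
$m_1(u)=\lambda\theta$ and
\[
(h_1-h_2)(tu)=(1-\lambda)t\theta-|t\theta-1| .
\]
This increases up to $t=1/\theta=\lambda/m_1(u)$, while Proposition~\ref{prop:norms} gives
the threshold $2/m_1(u)$. Letting $\theta\to0$ shows that the order $1/m_y(u)$ is necessary
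even for a fixed head, and letting $\lambda\to2$ shows that the constant $2$ is best
possible.

\section{Discussion and conclusion}
\label{sec:discussion}

The original proof of Theorem~\ref{thm:confine} is already elementary, and the gain here is
one of economy. The bound on a score and the bound on its slope, which were separate
computations, are the two terms of \eqref{eq:cos}. The constant
$\|a_j\|^2+\varepsilon^2$ in the threshold is the squared third side of a triangle, and the
factor $2$ beneath it is the factor in the law of cosines.

The examples also locate the Euclidean content of the theorem. The sign criterion and the
eventual decrease of the loss hold for every norm. A threshold of order $m_y(u)^{-1/2}$
fails for the $\ell_1$ norm, so a proof of the full statement must use more than the
triangle inequality and homogeneity. Lemma~\ref{lem:cos} provides that additional fact and
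the basic bound on the scores at the same time.

\end{document}
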